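# The Computability of Behavioral Distances for Recursive Fuzzy-Transition Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The behavioral distance of Cao, Wang, Sun, and Chen is a pseudo-ultrametric for which two combinators, parallel composition and product, are non-expansive. We determine how far these properties carry verification when finitely branching components create further components, so that the state space is infinite. If the recursion uses one of the two combinators, the distance is computable, and comparing it with a threshold is Ackermann-complete. The lower bound holds already for ordinary bisimilarity of crisp systems. Neither ultrametricity nor the restriction to one combinator can be dropped. Among the distances induced by a monotone metric on a finite set of possibility degrees, exactly those induced by an ultrametric are computable, and we find the best computable approximation ratio for each of the others. Moreover, a single application of the second combinator, outside the recursion, makes it undecidable whether the distance is 0 or 1.

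## I. INTRODUCTION

A BEHAVIORAL distance replaces the yes-or-no answer of bisimilarity by a number. For fuzzy-transition systems (FTSs), Cao, Wang, Sun, and Chen [1] introduced such a distance $d_f$ with two distinctive properties. It is a pseudo-ultrametric, so every threshold defines an equivalence. In addition, the distance between two parallel compositions, or two products, is at most the maximum of the distances between their components. They proposed the latter property as a basis for compositional verification and asked for an algorithm computing $d_f$. Chen, Han, and Cao [2] gave a polynomial-time algorithm for explicitly presented finite systems.

A fixed composition of finite systems can always be multiplied out. Compositional reasoning becomes indispensable when components can create new components, because the state space is then infinite. This raises three questions. Can the distance still be determined, and at what cost? Is ultrametricity essential, or only convenient? Can the two combinators be used together? We answer all three for finitely branching recursive specifications.

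First, if a specification uses only one combinator, then $d_f$ is computable, and every true bound $d_f\le\lambda<1$ has a finite compositional proof. Deciding such bounds is Ackermann-complete, so no primitive recursive algorithm exists. The lower bound uses only the degrees 0 and 1 and is therefore also a result on classical processes. Bisimilarity of basic parallel processes is PSPACE-complete when the components interleave [3]. We show that it becomes Ackermann-complete when they synchronize on every label, as in CSP [4].

Second, we place $d_f$ in a family of distances $d_\rho$, one for each monotone metric $\rho$ on a finite set of degrees. For specifications with one combinator, $d_\rho$ is computable if and only if $\rho$ is an ultrametric. In general, the best ratio that any approximation algorithm can guarantee is the distortion between $\rho$ and the largest ultrametric below it. If degrees are compared by their absolute difference, then for every $k\ge2$ no algorithm separates distance at most $1/k$ from distance 1.

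Third, let $X,Y,Z$ be recursive processes over one combinator, and let $\odot$ be the other combinator. Although $d_f(X,Y)$ is computable and bounds $d_f(X\odot Z,Y\odot Z)$, it is undecidable whether the latter is 0 or 1.

Several ingredients come from earlier work. Our upper bound adapts the Dickson's lemma argument of Christensen, Hirshfeld, and Moller [5], developed further in [6], [7]. Decidability in the crisp case follows from those methods, and the main contributions here are the matching lower bound and the two boundary results. Our reductions use Defender's forcing [8]. Reset counters were used for a bisimilarity lower bound by Jančar [9], in the setting of first-order grammars. Simulating counters weakly and letting one player punish the other's errors goes back to [10]–[12]. The difficulty in our setting is that no component can read another, and no rule can select exactly one of several identical components. We obtain exact decrements from a cut-and-choose game. Finally, distances based on the absolute difference of degrees are studied in [13], and distances defined through thresholds in [14].

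Sections II and III introduce recursive specifications and their distances. Section IV establishes Ackermann-completeness. Section V treats ultrametricity, and Section VI treats mixed combinators. Section VII concludes the paper, and the proofs are collected in Appendix A.

## II. RECURSIVE FUZZY-TRANSITION SYSTEMS

We write $\vee$ and $\wedge$ for maximum and minimum. A *distribution* on a set $S$ is a map $\mu:S\to[0,1]$ with finite nonempty support, written $\mu(x_1)/x_1+\cdots+\mu(x_n)/x_n$. Put $\mu(U)=\vee_{x\in U}\mu(x)$, with $\mu(\emptyset)=0$. The *height* of $\mu$ is $\mu(S)$.

An *FTS* is a triple $(S,A,\delta)$, where $A$ is a finite set of labels and each $\delta(x,a)$ is a finite set of distributions on $S$. The state set $S$ may be infinite. A label $a$ is *enabled* at $x$ if $\delta(x,a)\neq\emptyset$. We put $\delta^\circ(x,a)=\delta(x,a)$ in that case, and $\delta^\circ(x,a)=\{1/x\}$ otherwise.

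The two combinators of [1] differ only in when they enable a label. The *product* $x\|y$ enables $a$ if both states do, and the *parallel composition* $x|y$ enables $a$ if at least one does. In either case, the transitions under an enabled label are the distributions $(x',y')\mapsto\mu(x')\wedge\eta(y')$ with $\mu\in\delta^\circ(x,a)$ and $\eta\in\delta^\circ(y,a)$.

Each combinator is associative and commutative, so a composition of many components is a multiset. We write multisets multiplicatively, denote the empty one by $\varepsilon$, and denote the size of $X$ by $|X|$. For distributions on multisets, let
$$(\mu*\eta)(Z)=\vee\{\mu(X)\wedge\eta(Y):XY=Z\}.$$

*Definition 1:* Let $\otimes$ be one of the two combinators. A *$\otimes$-specification* consists of a finite set $Q$ of *variables*, a finite set $A$ of labels, and, for each $q\in Q$ and $a\in A$, a finite set $\delta(q,a)$ of rational-valued distributions on $\mathbb N^Q$.

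A *process* is a multiset $X=q_1\cdots q_n$. It enables $a$ if every $q_i$ does (for the product) or some $q_i$ does (for parallel composition). In that case
$$\delta(X,a)=\{\mu_1*\cdots*\mu_n:\mu_i\in\delta^\circ(q_i,a)\},$$
where an empty $*$-product is $1/\varepsilon$.

The processes form an FTS. Its degrees lie in any set $V$ containing 0, 1, and the degrees of the specification. Throughout, $V$ denotes such a finite set of rationals. Every result below holds for each choice of $\otimes$.

## III. BEHAVIORAL DISTANCES

### A. Lifting at a Threshold

Let us recall the distance of [1]. A pseudo-ultrametric $d$ on states lifts to distributions as follows. If $\mu$ and $\eta$ have different heights, then $\hat d(\mu,\eta)=1$. Otherwise, $\hat d(\mu,\eta)$ is the minimum of $\vee_{x,y}(d(x,y)\wedge w(x,y))$ over all $w\ge0$ with
$$\vee_y w(x,y)=\mu(x),\qquad \vee_x w(x,y)=\eta(y).$$
Put $d_0=0$ and
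$$d_{k+1}(x,y)=\vee_{a\in A}H_{\hat d_k}(\delta(x,a),\delta(y,a)).$$
Here $H$ is the Hausdorff distance, taken to be 0 for two empty sets and 1 if exactly one set is empty. Then $d_f=\sup_k d_k$. For finite FTSs this is [1, Corollary 2], and we use it as the definition for infinite ones.

To isolate the role of ultrametricity, we let the comparison of degrees vary.

*Definition 2:* A *ground metric* is a metric $\rho$ on $V$ with rational values in $[0,1]$ that is *monotone*, meaning that $\rho(u,v)\vee\rho(v,w)\le\rho(u,w)$ whenever $u\le v\le w$.

Fix $\rho$ and a threshold $\lambda\in[0,1)$. Write $u\preceq v$ if $u\le v$ or $\rho(u,v)\le\lambda$. For a symmetric relation $R$ on states, write $\mu\,\hat R\,\eta$ if
$$\mu(x)\preceq\eta(R[x])\quad\text{and}\quad\eta(x)\preceq\mu(R[x])\quad\text{for all }x,$$
where $R[x]$ is the set of states related to $x$. Let $\Phi(R)$ consist of the pairs $(x,y)$ such that, for every $a$, each member of $\delta(x,a)$ is $\hat R$-related to some member of $\delta(y,a)$, and conversely. We call $R$ a *$\lambda$-bisimulation* if $R\subseteq\Phi(R)$.

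The operator $\Phi$ is monotone. Let $\approx_0$ be the total relation, let ${\approx_{k+1}}=\Phi(\approx_k)$, and let ${\approx}=\bigcap_k{\approx_k}$. Since every state has finitely many successors, $\approx$ is the greatest $\lambda$-bisimulation.

*Definition 3:* The distance $d_\rho(x,y)$ is the least $\lambda<1$ for which $x\approx y$, and it is 1 if there is no such $\lambda$.

The relation $\approx$ grows with $\lambda$ and changes only at values of $\rho$, so the minimum is attained. The *strict variant* of these definitions additionally requires equal heights in $\mu\,\hat R\,\eta$.

*Lemma 1:* Let $\rho_\vee(u,v)=u\vee v$ for $u\ne v$. Then $\rho_\vee$ is a ground ultrametric, and $d_f$ is the strict variant of $d_{\rho_\vee}$. In particular, $d_f=d_{\rho_\vee}$ if all distributions have height 1.

*Proof:* See Appendix A. ∎

*Example 1:* Under parallel composition, consider
$$z\xrightarrow{\rm grow}\frac1{z\nu},\qquad \nu\xrightarrow{\rm tick}\frac1\nu+\frac{0.7}{\nu^*},\qquad \nu^*\xrightarrow{\rm tick}\frac1\varepsilon,\qquad \nu^*\xrightarrow{\alpha}\frac1{\nu^*}.$$
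For $\rho_\vee$, the pairs $(z\nu^m,z\nu^n)$ with $m,n\ge1$ form a $0.7$-bisimulation. Below that threshold every transition must be matched. The label $\alpha$ can be enabled $n$ times, but no more, along a tick-path from $z\nu^n$. Hence $z$ reaches infinitely many processes at pairwise distance $0.7$.

### B. Congruence

Call $\lambda$ *transitive* for $\rho$ if the relation $\rho(u,v)\le\lambda$ is transitive on $V$. Every threshold is transitive for an ultrametric. The next lemma is a stepwise form of the two properties established in [1].

*Lemma 2:* In a $\otimes$-specification, $X\approx_kY$ implies $XZ\approx_kYZ$. If $\lambda$ is transitive, then each $\approx_k$ is also an equivalence relation. Both statements hold for the strict variant as well.

*Proof:* See Appendix A. ∎

Thus the combinator is non-expansive for every $d_\rho$. Only transitivity depends on the choice of $\rho$.

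## IV. COMPUTING THE DISTANCE

Following [15], ACK is the class of problems decidable in time $F_\omega(p(n))$, where $F_\omega$ is the Ackermann function and $p$ is primitive recursive. It is closed under complement and under elementary increases in running time. Problems hard for ACK under primitive recursive reductions are not primitive recursive. We use two published results.

*Fact 1* ([16], [15, Sections 3.2 and 4]): There is a primitive recursive $p$ with the following property. If $X_0,\dots,X_{k-1}\in\mathbb N^m$ satisfy $|X_i|\le nb^i$, and no $X_j$ is a submultiset of a later $X_i$, then $k\le F_\omega(p(m+n+b))$.

A *reset machine* is a nondeterministic finite control with counters over $\mathbb N$. Each instruction increments a counter, decrements a counter, or resets a counter to zero. A decrement is blocked at zero.

*Fact 2* ([17]): It is ACK-hard to decide whether a reset machine, started with all counters zero, has an infinite run.

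### A. Upper Bound

*Theorem 1:* Given a $\otimes$-specification, processes $X,Y$, a ground metric $\rho$, and a transitive rational threshold $\lambda<1$, deciding $d_\rho(X,Y)\le\lambda$ is in ACK. The same holds for the strict variant. Consequently, $d_f$ is computable on $\otimes$-specifications, and so is $d_\rho$ for every ground ultrametric $\rho$.

*Proof:* See Appendix A. ∎

For a set $\mathcal B$ of pairs of processes, let $\langle\mathcal B\rangle$ be the least equivalence that contains $\mathcal B$ and is closed under composition with any process. It consists of the bounds derivable from $\mathcal B$ by the pseudo-ultrametric axioms and non-expansiveness.

*Corollary 1:* Under the assumptions of Theorem 1, in either variant, $X\approx Y$ if and only if there is a finite set $\mathcal B$ with $(X,Y)\in\langle\mathcal B\rangle$ and $\mathcal B\subseteq\Phi(\langle\mathcal B\rangle)$.

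*Proof:* See Appendix A. ∎

In this sense compositional verification is complete for a single combinator.

### B. Counter Games

A specification is *crisp* if every nonempty $\delta(q,a)$ consists of one $\{0,1\}$-valued distribution. We describe it by rules $q\xrightarrow{a}Y$, one for each $Y$ in the support. Its processes form an ordinary labeled transition system, and for $\lambda<\rho(0,1)$ the relation $\approx$ is ordinary bisimilarity $\sim$. In particular, $d_f$ is 0 on bisimilar pairs and 1 on all other pairs.

The following convention handles both combinators at once. Labels are divided into *moves* and *flags*. Every variable enables every move and *displays* a set of flags, which is empty unless stated otherwise.

- For parallel composition, a flag is a self-loop at exactly those variables that display it.
- For the product, a flag is a self-loop at exactly those variables that do not display it.

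A process displays the union of the sets displayed by its variables. In both cases, a bisimulation on nonempty processes is a relation that preserves the display and matches moves.

*Definition 4:* A *counter game* between Spoiler and Duplicator has finitely many *nodes* and a finite set $P$ of *places*, including two places $H$ and $B$. A position $(q,T)$ consists of a node and a multiset $T\in\mathbb N^P$ of *tokens*. Each edge $e$ carries a map $\tau_e:P\to P\cup\{\varepsilon\}$ and a multiset $W_e$. Following $e$ replaces each token $p$ by $\tau_e(p)$ and then adds $W_e$. There are three kinds of nodes.

1) At a *Spoiler node* or a *Duplicator node*, the owner chooses one of finitely many outgoing edges. There is at least one.
2) At a *split node*, Spoiler moves any number of tokens from $H$ to $B$. Play continues at a prescribed Duplicator node.
3) At a *test* $p\ge j$, where $j\in\{1,2\}$, play ends. Duplicator wins if $T(p)\ge j$, and Spoiler wins otherwise.

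Duplicator wins all infinite plays. A strategy of Spoiler is *simple* if, at every split it reaches, $B$ is empty and exactly one token is moved.

We translate a game into a crisp specification. Its variables are the places, two *lamps* $\Omega_1,\Omega_2$ displaying different single flags, and the *leaders* $q^0$, $q^1$, $u_{q,j}$, and $\mathrm{sink}$. Its moves are the edges, choose, split, and $\mathrm{test}_{p,j}$. The token rules are
$$p\xrightarrow{e}\tau_e(p),\qquad H\xrightarrow{\rm split}H,\qquad H\xrightarrow{\rm split}B,$$
$$p\xrightarrow{{\rm test}_{p,1}}\Omega_1\Omega_2,\qquad p\xrightarrow{{\rm test}_{p,2}}\Omega_1,\qquad p\xrightarrow{{\rm test}_{p,2}}\Omega_2.$$
For $\beta\in\{0,1\}$, the leader rules are as follows.

(L1) For an edge $e$ from a Spoiler node $q$ to $r$: $q^\beta\xrightarrow{e}r^\beta W_e$.

(L2) For a Duplicator node $q$ with edges $e_1,\dots,e_n$ to $r_1,\dots,r_n$: $q^\beta\xrightarrow{\rm choose}u_{q,j}$ for $\beta\le j\le n$. Further, $u_{q,j}\xrightarrow{e_i}r_i^1W_{e_i}$ if $i=j$, and $u_{q,j}\xrightarrow{e_i}r_i^0W_{e_i}$ if $i\ne j$.

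(L3) For a split node $q$ with successor $r$: $q^\beta\xrightarrow{\rm split}r^\beta$.

(L4) For a node $q$ testing $p\ge j$: under $\mathrm{test}_{p,j}$, the leader $q^1$ becomes either $\mathrm{sink}$ or $\mathrm{sink}\,\Omega_1\Omega_2$.

Under a move for which it has no rule, a leader becomes $\mathrm{sink}$, and any other variable stays unchanged.

*Lemma 3:* Let $(q,T)$ be a position.

1) If Duplicator has a winning strategy from $(q,T)$, then $q^0T\sim q^1T$.
2) If Spoiler has a simple winning strategy from $(q,T)$, then $q^0T\not\sim q^1T$.

*Proof:* See Appendix A. ∎

### C. Lower Bound

Edges implement increments and resets directly. A decrement is harder, because an edge treats all tokens on a place alike. We let Spoiler cut the counter into two parts and let Duplicator choose the part to be cut again. Spoiler can force that part down to at most one token, while Duplicator can keep it nonempty.

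*Theorem 2:* Bisimilarity of processes of crisp $\otimes$-specifications is ACK-complete. Deciding $d_f(X,Y)\le\lambda$ for processes of $\otimes$-specifications is ACK-complete for every fixed rational $\lambda\in[0,1)$.

*Proof:* See Appendix A. ∎

*Remark 1:* Each $d_k(X,Y)$ can be computed in time elementary in $k$ and the input size. Hence the number of iterations needed to reach $d_f(X,Y)$ has no primitive recursive bound.

## V. NECESSITY OF ULTRAMETRICITY

The distance $d_f$ is discontinuous in the degrees. For example, if $d_f(x,y)=1$, then $1/x+0.9/y$ and $1/x+0.91/y$ are at lifted distance $0.91$. It is therefore tempting to replace $\rho_\vee$ by $|u-v|$. This section shows what the replacement costs.

We use deterministic two-counter machines started at zero, whose halting problem is $\Sigma^0_1$-complete [18]. We view such a machine as a graph of instructions with labels in
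$$\Sigma=\{\mathrm{inc}_i,\mathrm{dec}_i,\mathrm{zero}_i:i=1,2\}.$$
The halting instruction has no outgoing edge. Every other instruction has either one $\mathrm{inc}_i$ edge, or one $\mathrm{dec}_i$ edge and one $\mathrm{zero}_i$ edge.

*Lemma 4:* Let $v_0<\dots<v_k$ be degrees in $V$, with $k\ge1$. From a two-counter machine $M$ one can compute a $\otimes$-specification with degrees in $V$ and variables $L_0,L_1$ such that, for every ground metric $\rho$:

1) if $M$ does not halt, then $d_\rho(L_0,L_1)\le\vee_{h<k}\,\rho(v_h,v_{h+1})$;
2) if $M$ halts, then $d_\rho(L_0,L_1)\ge\rho(v_0,v_k)$.

*Proof:* See Appendix A. ∎

For $u\ne v$, let $\rho^*(u,v)$ be the largest $\rho$-distance between consecutive members of $V$ in the closed interval with endpoints $u,v$. This is the subdominant ultrametric of $\rho$, that is, the largest ultrametric below it. Put
$$\kappa(\rho)=\max_{u\ne v}\frac{\rho(u,v)}{\rho^*(u,v)}.$$
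Then $\kappa(\rho)=1$ exactly when $\rho$ is an ultrametric. An algorithm *approximates $d_\rho$ within $c$* if it always returns a rational $D$ with $D\le d_\rho(X,Y)\le cD$.

*Theorem 3:* Fix a finite set $V$ and a ground metric $\rho$, and consider $\otimes$-specifications with degrees in $V$.

1) For fixed rational $\lambda\in[0,\rho(0,1))$, deciding $d_\rho(X,Y)\le\lambda$ is ACK-complete if $\lambda$ is transitive, and $\Pi^0_1$-complete otherwise.
2) Some algorithm approximates $d_\rho$ within $\kappa(\rho)$, and none does so within any $c$ with $1\le c<\kappa(\rho)$.

In particular, $d_\rho$ is computable if and only if $\rho$ is an ultrametric.

*Proof:* See Appendix A. ∎

*Corollary 2:* Let $\rho(u,v)=|u-v|$ and $k\ge2$. For $\otimes$-specifications with degrees in $\{0,1/k,\dots,1\}$, no algorithm distinguishes $d_\rho(X,Y)\le1/k$ from $d_\rho(X,Y)=1$.

*Proof:* Take $v_h=h/k$ in Lemma 4. ∎

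## VI. MIXING THE COMBINATORS

Let $\odot$ be the combinator other than $\otimes$. It applies to the states of any FTS, and in particular to two $\otimes$-processes. Under the flag convention, both operands perform every move, and the enabled flags of $X\odot Z$ reveal exactly the *intersection* of the two displays. We call this intersection the display of $X\odot Z$. A single variable can now hide a whole operand while the other operand remains observable, and this allows two counters to be compared.

*Theorem 4:* Given variables $X,Y,Z$ of a crisp $\otimes$-specification, it is $\Pi^0_1$-complete to decide whether $d_f(X\odot Z,Y\odot Z)=0$. The only other possible value is 1.

*Proof:* See Appendix A. ∎

*Remark 2:* In Theorem 4, and in the nontransitive case of Theorem 3, the true distance bounds are not recursively enumerable. Hence no sound proof system with effectively checkable proofs is complete for them, in contrast to Corollary 1.

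## VII. CONCLUSION AND FUTURE WORK

For recursion over one combinator, ultrametricity and non-expansiveness together make the behavioral distance computable, at Ackermannian cost. Computability is lost for every monotone ground metric that is not an ultrametric, and also after one application of the other combinator.

Two problems seem worth pursuing. The first is to find syntactic restrictions on recursion that give elementary complexity while retaining infinitely many behaviors. The second is to find a class of contexts in which the two combinators can be mixed without losing computability.

## APPENDIX A

Monotonicity of $\rho$ gives two rules that we use without further mention:
$$u'\le u\preceq v\le v'\ \Rightarrow\ u'\preceq v',\qquad\quad u\preceq v\ \Rightarrow\ u\wedge w\preceq v\wedge w.$$
For the first, if $u'>v'$, then $v\le v'<u'\le u$. For the second, if $u\wedge w>v\wedge w$, then $v=v\wedge w<u\wedge w\le u$. In both cases the relevant distance is at most $\rho(u,v)\le\lambda$.

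*Proof of Lemma 1:* It is immediate that $\rho_\vee$ is a ground ultrametric, and for it $u\preceq v$ means $u\le v\vee\lambda$. Let $d$ be a pseudo-ultrametric, let $\lambda<1$, and let $R=\{(x,y):d(x,y)\le\lambda\}$. We claim that $\hat d(\mu,\eta)\le\lambda$ if and only if $\mu\,\hat R\,\eta$ in the strict sense.

Suppose that $\hat d(\mu,\eta)\le\lambda$. Then the heights agree. Let $w$ be optimal, and let $\mu(x)>\lambda$. Choose $y$ with $w(x,y)=\mu(x)$. Then $\eta(y)\ge\mu(x)$, and $d(x,y)\wedge w(x,y)\le\lambda$ forces $xRy$. The other condition is symmetric.

Conversely, suppose that $\mu\,\hat R\,\eta$. Put $w(x,y)=\mu(x)\wedge\eta(y)$ if $xRy$, and $w(x,y)=\mu(x)\wedge\eta(y)\wedge\lambda$ otherwise. If $\mu(x)>\lambda$, row $x$ attains $\mu(x)$ at a related state. If $\mu(x)\le\lambda$, it does so at a state where $\eta$ attains its height. The same holds for columns. Thus $w$ is feasible, and its cost is at most $\lambda$.

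By the claim and induction, $d_k(x,y)\le\lambda$ if and only if $x\approx_ky$. Taking all $k$ proves the lemma. ∎

*Proof of Lemma 2:* We prove both statements by induction on $k$, the case $k=0$ being trivial. Put $R={\approx_k}$, and let $X\approx_{k+1}Y$. These processes enable the same labels, and therefore so do $XZ$ and $YZ$.

A transition of $XZ$ under $a$ has the form $\mu*\zeta$ with $\mu\in\delta^\circ(X,a)$ and $\zeta\in\delta^\circ(Z,a)$. There is $\eta\in\delta^\circ(Y,a)$ with $\mu\,\hat R\,\eta$. If $a$ is not enabled at $X$, this follows from $XRY$. Then $\eta*\zeta\in\delta(YZ,a)$.

Given $W$, choose $X'Z'=W$ with $(\mu*\zeta)(W)=\mu(X')\wedge\zeta(Z')$. By the induction hypothesis,
$$\mu(X')\wedge\zeta(Z')\preceq\eta(R[X'])\wedge\zeta(Z')\le(\eta*\zeta)(R[W]).$$
Together with the symmetric argument, this gives $XZ\approx_{k+1}YZ$. The height of $\mu*\zeta$ is the minimum of the two heights, so the strict variant follows too.

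If $R$ is an equivalence, then $\mu\,\hat R\,\eta$ says that $\rho(\mu(C),\eta(C))\le\lambda$ for every class $C$, with equal heights in the strict variant. For transitive $\lambda$ this is an equivalence on distributions. Hence $\Phi(R)$ is an equivalence. ∎

*Proof of Theorem 1:* The *level* $\ell(U,U')$ is the least $k$ with $U\not\approx_kU'$, or $\infty$ if there is none. We need two observations.

(a) If $2\le\ell(U,U')=k<\infty$, then among the successors of $U$ and $U'$ there is a pair of level $k-1$. Indeed, membership of $(U,U')$ in $\Phi(R)$ depends only on the restriction of $R$ to these successors. So $\approx_{k-2}$ and $\approx_{k-1}$ must differ there.

(b) If $\ell(U,U'')>\ell(U,U')$, then $\ell(U'',U')=\ell(U,U')$. This holds because every $\approx_k$ is an equivalence.

Order processes first by size and then lexicographically. This well-order $<$ is preserved by composition. Let $n=|X|\vee|Y|$, and let $b\ge2$ bound the sizes of the multisets in the specification. A transition multiplies size by at most $b$.

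Suppose that $\ell(X,Y)=k<\infty$. For $i=0,\dots,k-1$, choose $X_i>Y_i$ of level $k-i$ with $|X_i|\le nb^i$, taking $X_i$ as small as possible. Such pairs exist by (a) and induction.

Assume that $X_i=X_jZ$ for some $j<i$. By Lemma 2,
$$\ell(X_i,Y_jZ)\ge k-j>k-i.$$
By (b), the pair $(Y_jZ,Y_i)$ has level $k-i$. Both of its members are smaller than $X_i$, a contradiction. Hence $X_0,\dots,X_{k-1}$ satisfies the hypothesis of Fact 1 with $m=|Q|$.

The algorithm finds, by exhaustive search, the greatest length $K$ of a sequence satisfying that hypothesis. We have shown that $X\approx Y$ if and only if $X\approx_KY$. The latter involves only processes of size at most $nb^K$. Both steps take time elementary in $K$ and the input size, so the problem is in ACK.

For an ultrametric, testing the finitely many values of $\rho$ below 1 computes the distance. Lemma 1 gives the statement for $d_f$. ∎

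*Proof of Corollary 1:* Suppose that $\mathcal B\subseteq\Phi(\langle\mathcal B\rangle)$. If $\mathcal B\subseteq{\approx_k}$, then $\langle\mathcal B\rangle\subseteq{\approx_k}$ by Lemma 2, and so $\mathcal B\subseteq{\approx_{k+1}}$. By induction, $\langle\mathcal B\rangle\subseteq{\approx}$.

Conversely, consider the processes that are not $<$-least in their $\approx$-class. By Dickson's lemma, finitely many of them are minimal under multiset inclusion. Let $\mathcal B$ pair each of these with the least member of its class. Every process that is not least in its class can be decreased by replacing a submultiset according to $\mathcal B$. Hence $\langle\mathcal B\rangle={\approx}$, and $\mathcal B\subseteq{\approx}\subseteq\Phi(\approx)$. ∎

*Proof of Lemma 3:* We first show that, at a test $p\ge j$, we have $q^0T\sim q^1T$ if and only if $T(p)\ge j$.

The tokens of $T$ can produce both lamps under $\mathrm{test}_{p,j}$ exactly when $T(p)\ge j$. All processes containing both lamps are bisimilar, since they display both flags forever. The only transitions that cannot be copied exactly are those in which $q^1$ itself produces the lamps. These can be matched exactly when $T(p)\ge j$.

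1) Take the symmetric closure of the union of $\sim$ with the following pairs:

- $(q^0T,q^1T)$, where Duplicator wins from $(q,T)$;
- $(u_{q,0}T,u_{q,j}T)$, where $j\ge1$ and following $e_j$ from $(q,T)$ gives a position won by Duplicator.

We check that this is a bisimulation. The added pairs display nothing. Always answer by moving the tokens in the same way. A move for which the two leaders have no rule then leads to identical processes.

At Spoiler nodes and split nodes, every next position is won by Duplicator. At a Duplicator node, every choose transition can be copied exactly, except the one to $u_{q,0}$. That one is answered by $u_{q,j}$ for a winning edge $e_j$. From $(u_{q,0}T,u_{q,j}T)$, the move $e_j$ leads to a pair of the first kind, and every other move leads to identical processes. Tests were treated above.

2) Suppose that $q^0T\sim q^1T$, and fix a simple strategy of Spoiler. We show that Duplicator can keep the two processes of the current position bisimilar. She then never reaches a false test, so the strategy is not winning.

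At a Spoiler node, the chosen edge acts deterministically on both processes. At a Duplicator node, the transition to $u_{q,0}T$ is matched by one to some $u_{q,j}T$ with $j\ge1$. She chooses $e_j$, which yields $r_j^0T'\sim r_j^1T'$ for the next position $(r_j,T')$.

At a split node, Spoiler produces $T'$ with $T'(B)=1$. The transition to $r^0T'$ is matched by one to some $r^1T''$. As $r$ is not a test, each of these processes can display both flags after $\mathrm{test}_{B,j}$ exactly when it has at least $j$ tokens on $B$. Taking $j=1,2$ gives $T''(B)=1$. Since $B$ was empty before the split, $T''=T'$. ∎

*Proof of Theorem 2:* The upper bounds follow from Theorem 1. For hardness, we turn a reset machine into a counter game whose places are the counters, $H$, and $B$.

Each control state is a Duplicator node. It has one edge for each of its instructions and one further edge to the test $B\ge1$. The places $H$ and $B$ will be empty at control states, so this test is false there. An increment edge adds a token, and a reset edge deletes all tokens on the counter.

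For an instruction that decrements $c$ and goes to $r$, the edge moves all tokens from $c$ to $H$ and enters a new Spoiler node $g$. At $g$, Spoiler has three options.

- *Challenge.* Go to the test $H\ge1$.
- *Cut.* Go to a split node. Duplicator then chooses between two edges back to $g$. One moves the tokens on $B$ to $c$. The other simultaneously moves those on $H$ to $c$ and those on $B$ to $H$.
- *Stop.* Duplicator either goes to the test $H\ge2$, or deletes all tokens on $H$ and goes to $r$.

At every visit to $g$, the place $B$ is empty, and $c$ and $H$ together hold the old counter value.

Suppose that the machine has an infinite run. Duplicator follows it, so $H$ is nonempty whenever a decrement begins. After each cut she keeps a nonempty part on $H$, and thus wins every challenge. After a stop she takes the test if $H$ holds at least two tokens. Otherwise she deletes the single token, which is an exact decrement. Every play is infinite or ends in a true test, so she wins.

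Suppose that all runs are finite. At $g$, Spoiler challenges if $H$ is empty, stops if it holds one token, and otherwise cuts off exactly one token. This strategy is simple. Whichever part Duplicator keeps, a cut decreases the number of tokens on $H$ and leaves it positive. So each decrement ends, after finitely many steps, in a false test or an exact decrement. An infinite play would therefore give an infinite run. Every test that is reached is false, so Spoiler wins.

Let $q$ be the initial control state. By Lemma 3, $q^0\sim q^1$ if and only if there is an infinite run. The construction takes polynomial time, and Fact 2 gives hardness. Finally, $d_f(q^0,q^1)$ is 0 or 1 according to whether these processes are bisimilar. ∎

*Proof of Lemma 4:* We use flags $\varphi,\psi$ and moves $\Sigma\cup\{\#,\mathrm{out}\}$. All moves except out are crisp.

*Construction.* A leader is a triple consisting of an *index* $h\in\{0,\dots,k\}$, a *mode*, and its displayed set of flags. Leaders of index 0 are *provers*. Their mode is an instruction of $M$ or quit. The other leaders are *checkers*, with modes watch, stuck, and free. Let $L_0$ be the prover at the initial instruction, and let $L_h$, for $h\ge1$, be the watching checker of index $h$. These display nothing.

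A move $a\in\Sigma$ preserves the index. A prover in any mode may go to quit with any display. It may also follow an $a$-edge of $M$ and display $\{\psi\}$. A stuck or free checker keeps its mode and chooses any display. A watching checker may go to stuck with any display, and it has the following further options.

| Move | Stay in watch, displaying | Go to free, displaying |
|---|---|---|
| $\mathrm{inc}_i$ | $\{\psi\}$ | not allowed |
| $\mathrm{dec}_i$ | $\{\varphi\}$ | $\{\psi\}$ |
| $\mathrm{zero}_i$ | $\{\psi\}$ | $\emptyset$ |

Under $\mathrm{inc}_i$, a prover also creates a token $x_i$, and a checker creates a token $y_i$. These tokens may stay unchanged under every move in $\Sigma$. In addition, under $\mathrm{dec}_i$ a token $x_i$ may become $x^*$, which displays $\varphi$. Under $\mathrm{dec}_i$ or $\mathrm{zero}_i$, a token $y_i$ may become $y^*$, which displays $\psi$. Starred tokens vanish at the next move.

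Under $\#$, all tokens vanish. A prover becomes $L_0$ if its mode is the halting instruction, and $L_1$ otherwise. A checker of index $h$ becomes $L_{h-1}$ if it is free, and $L_{(h+1)\wedge k}$ otherwise.

Under out, all tokens vanish with degree 1, and a leader of index $h$ has the single distribution $1/\mathrm{off}+v_h/\mathrm{on}$. The variables off and on stay unchanged under all moves, and on displays $\varphi$.

*Nonhalting case.* Let $\lambda=\vee_{h<k}\rho(v_h,v_{h+1})$. We may assume $\lambda<1$. Let $R$ be the symmetric relation consisting of:

(i) identical processes;

(ii) checker processes that differ only in their indices, and by at most one;

(iii) a prover process $U$ and a checker process $W$ of index 1, with equal displays, such that the prover has quit, the checker is free, or the pair is faithful.

Here *faithful* means that the checker is watching and that $M$ reaches a configuration $(q,n_1,n_2)$ in which $q$ is the prover's mode and $U(x_i)\le n_i=W(y_i)$ for $i=1,2$.

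We have $L_h\,R\,L_{h'}$ whenever $|h-h'|\le1$. We show that $R$ is a $\lambda$-bisimulation. The move out is matched because related indices differ by at most one. In (i) and (ii), all other moves are copied, and under $\#$ the indices still differ by at most one.

Consider (iii) under $\#$. If the checker is free, the new indices are both in $\{0,1\}$. Otherwise the prover is not at the halting instruction, and they are both in $\{1,2\}$.

It remains to consider (iii) under $a\in\Sigma$. A transition of $W$ is answered by quitting with the required display. A transition of $U$ is answered by staying free if the checker is free. If the checker is not free and the prover ends in quit, it is answered by going to stuck. No token becomes starred in these answers. In the remaining case the pair is faithful and the prover follows an edge.

- For $\mathrm{inc}_i$, the checker keeps watching, and the pair stays faithful.
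- For $\mathrm{dec}_i$ with no $x_i$ consumed, the display is $\{\psi\}$, and the checker goes to free.
- For $\mathrm{dec}_i$ with some $x_i$ consumed, the display is $\{\varphi,\psi\}$ and $n_i\ge1$. The checker keeps watching and consumes exactly one $y_i$. The pair stays faithful.
- For $\mathrm{zero}_i$, the display is $\{\psi\}$. If $n_i=0$, the checker keeps watching, and the pair stays faithful. If $n_i>0$, it goes to free, and one $y_i$ supplies $\psi$.

Hence $d_\rho(L_0,L_1)\le\lambda$.

*Halting case.* Let $\lambda<\rho(v_0,v_k)$. Then $\lambda<\rho(0,1)$, so $\approx$ matches crisp moves in the ordinary sense. Suppose that $L_0\approx L_h$ with $h\ge1$. Let the prover follow the halting run, consuming exactly one token at each decrement.

We claim that the matching checker is always either stuck, or watching with at most $n_i$ tokens $y_i$, where $n_1,n_2$ are the true counter values. Increments preserve this. At a decrement the display is $\{\varphi,\psi\}$. No checker token displays $\varphi$, so the checker cannot go to free, and to keep watching it must consume a token $y_i$. At a zero step, a watching checker has no $y_i$, so it cannot go to free and still match $\psi$. This proves the claim.

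Performing $\#$ at the end of the run gives $L_0\approx L_{(h+1)\wedge k}$. Therefore $L_0\approx L_1$ would imply $L_0\approx L_k$. Since $\mathrm{on}\not\approx\mathrm{off}$, matching out would then give $\rho(v_0,v_k)\le\lambda$, a contradiction. ∎

*Proof of Theorem 3:* 1) The transitive case follows from Theorem 1 and the crisp lower bound of Theorem 2.

Otherwise there are degrees $u<w$ and $v$ with $\rho(u,v)\vee\rho(v,w)\le\lambda<\rho(u,w)$. By monotonicity, $u<v<w$, and consecutive degrees in $[u,w]$ are at distance at most $\lambda$. Applying Lemma 4 to these degrees reduces nonhalting to the problem. Membership in $\Pi^0_1$ holds because $\approx_k$ is decidable uniformly in $k$.

2) Write $\kappa=\kappa(\rho)$. The inequalities $\rho^*\le\rho\le\kappa\rho^*$ give, by comparison of the relations $\preceq$,
$$d_{\rho^*}\le d_\rho\le\kappa\,d_{\rho^*}.$$
Since $\rho^*$ is a ground ultrametric, Theorem 1 computes the approximation $D=d_{\rho^*}$.

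For optimality, choose $u<w$ attaining $\kappa$, and put $\lambda=\rho^*(u,w)$. Apply Lemma 4 to all degrees in $[u,w]$. An algorithm with ratio $c<\kappa$ would return $D\le\lambda$ if $M$ does not halt, and $D\ge\kappa\lambda/c>\lambda$ if it does. It would thus decide halting. ∎

*Proof of Theorem 4:* The composed system is crisp and effectively finitely branching. So the distance is 0 or 1, and the problem is in $\Pi^0_1$.

*The game.* We use a counter game without split nodes, in which edges only add tokens and every test has the form $p\le p'$. Duplicator wins such a test if $T(p)\le T(p')$.

Given a two-counter machine $M$, let places $I_i$ and $D_i$ record the numbers of increments and decrements of counter $i$. An increment adds a token $I_i$. At a conditional instruction, Duplicator chooses the branch.

- If she chooses $\mathrm{zero}_i$, Spoiler may continue or go to the test $I_i\le D_i$.
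- If she chooses $\mathrm{dec}_i$, a token $D_i$ is added. Spoiler may then continue or go to the test $D_i\le I_i$.

At the halting instruction, a token is added to a fresh place $p$, followed by a test $p\le p'$ against an unused place $p'$.

If $M$ does not halt, Duplicator wins by choosing the true branches. If $M$ halts, Spoiler wins by testing her first false choice, or at the final test.

*The specification.* Keep rules (L1) and (L2), and the default that their leaders, including those of tests, become $\mathrm{sink}$. Add a copy $\bar p$ of each place, and a variable $z$ with $z\xrightarrow{e}z\overline{W_e}$ for every edge $e$. Add the following variables.

| Variable | $E$ | $E'$ | $O$ | $\nu$ | $\nu^*$ |
|---|---|---|---|---|---|
| Display | $\{\psi\}$ | $\{\varphi,\psi\}$ | $\{\alpha,\varphi\}$ | $\emptyset$ | $\{\alpha\}$ |

Under a new move tick, $\nu$ becomes $\nu$ or $\nu^*$, and $\nu^*$ vanishes. For each node $q$ testing $p\le p'$, a new move $\mathrm{cmp}_q$ acts as follows.

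- The token $p$ becomes $\nu$, the token $\bar p'$ becomes $\nu$ or $\varepsilon$, and all other tokens on places or their copies vanish.
- The leader $q^0$ becomes $E'$ or $O$, while $q^1$ becomes $E'$, $O$, or $E$.
- The variable $z$ becomes $E$ or $O$.

Tokens and added variables stay unchanged under moves for which they have no rule. We represent a position $(q,T)$ by the two states $q^\beta T\odot z\bar T$, for $\beta=0,1$.

*Tests.* Let $q$ test $p\le p'$, and put $m=T(p)$ and $n=T(p')$. We claim that the two states are bisimilar if and only if $m\le n$. Every transition can be copied exactly, except those in which $q^1$ becomes $E$. Their targets have one of two forms, with $0\le j\le n$.

The target $E\nu^m\odot E\nu^j$ is matched by $E'\nu^m\odot E\nu^j$. These states are bisimilar because the second operand never displays $\varphi$.

The target $E\nu^m\odot O\nu^j$ displays nothing. The combinations available on the side of $q^0$ are $(E',E)$, $(E',O)$, $(O,O)$, and $(O,E)$. They display $\{\psi\}$, $\{\varphi\}$, $\{\alpha,\varphi\}$, and $\emptyset$, respectively. So a match must have the form $O\nu^m\odot E\nu^{j'}$ with $j'\le n$.

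From then on, both states can display only $\alpha$, and each does so exactly when its operand containing $E$ also contains $\nu^*$. If $j'=m$, they are bisimilar, by copying the moves of that operand. If $j'\ne m$, they are not, because the greatest numbers of occurrences of $\alpha$ along a tick-path are $m$ and $j'$. A match therefore exists exactly when $m\le n$, which proves the claim.

*Conclusion.* The arguments of Lemma 3 for Spoiler nodes and Duplicator nodes now apply with the second operand carried along. That operand is the same on both sides, so its transitions can always be copied. Under edges and choose it moves deterministically and keeps its copy of the tokens. With the claim in place of the earlier tests, we obtain, for the initial node $q$,
$$q^0\odot z\sim q^1\odot z\iff M\text{ does not halt}.$$
Taking $X=q^0$, $Y=q^1$, and $Z=z$ completes the proof. ∎
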